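# A Quadratic Trade-off between Binarization Length and Decision Diagram Width for Integer Bilevel Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** To reformulate an integer bilevel program with a binary decision diagram, one must first replace its integer variables by binary ones. We ask how many binary variables are needed to keep the diagram narrow. For linear bilevel programs with a fixed number of bounded integer variables, we determine the worst-case answer up to an absolute constant factor. Suppose that each of the $n$ variables has $\lambda$ binary digits, and let $\Lambda=n\lambda$. For every $W$ between a polynomial in the input size and $2^\Lambda$, the optimistic bilevel-feasible set has a diagram of width at most $W$ over $O(\Lambda^2/\log W)$ binary variables, with one path per solution. It suffices to repeat the standard binary expansion. Conversely, some instances of size polynomial in $\Lambda$ require $\Omega(\Lambda^2/\log W)$ binary variables under every affine binarization with integer weights, even if the weights and their order are tailored to the instance. Polynomial width therefore takes $\Theta(\Lambda^2/\log\Lambda)$ binary variables in the worst case. The upper bound extends to the pessimistic setting if the follower has one variable or appears in a fixed number of linking constraints. Without these restrictions, one leader variable and two follower variables can force superpolynomial diagrams under every such binarization.

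**Keywords** Bilevel Optimization · Decision Diagrams · Binarization · Geometry of Numbers

**Mathematics Subject Classification (2020)** 90C10 · 91A65 · 90C35 · 68Q17

## 1 Introduction

In a bilevel program, a leader commits to a decision and a follower answers by solving an optimization problem of its own. If the follower's variables are integer, linear programming duality no longer characterizes its optimal answers. Decision diagrams offer a way around this obstacle, because they turn a discrete set into the paths of a network. They underlie several recent reformulations and cutting-plane methods [16,22,23].

Vásquez, Lozano, and van Hoeve [22] reformulate general bounded integer bilevel programs in this way. Their first step replaces each integer variable by its binary expansion. This step preserves the problem, but it also limits how small the exact diagram can be, and they note that the diagram may be exponentially large. Other binarizations are possible, including redundant ones in which an integer has many encodings.

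In this work, we ask how much width can be saved by spending additional binary variables, and which binarization spends them best. We fix the number $n$ of integer variables, so that any growth is due to their ranges and to the constraints. If the standard expansion has $\Lambda$ digits in total, then the best worst-case relation between the number $N$ of binary variables and the width $W$ is

$$N\log W=\Theta(\Lambda^2).$$

This holds for large $\Lambda$ and all $W$ between a polynomial in the input size and $2^\Lambda$. The degree of the polynomial depends on $n$, while the constants in $\Theta$ do not.

**Contributions** The first contribution is the upper bound (Proposition 7). We write each variable as a sum of $R$ binary expansions. The optimistic bilevel-feasible set $\mathcal F$ then has a diagram with one path per solution and width at most $|\mathcal F|^{1/R}$ times a polynomial. The binarization and the variable order depend only on $R$ and the variable bounds.

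The second contribution is the matching lower bound (Proposition 10). It covers arbitrary integer weights, arbitrary orders, and nondeterministic diagrams, all chosen after seeing the instance. It already holds with one leader and one follower variable, given polynomially many constraints. For the standard expansion, one constraint besides the variable bounds forces exponential width (Proposition 9).

The third contribution concerns the pessimistic setting, for which [22] gives only a relaxation when follower variables appear in linking constraints. Our upper bound survives if there is a fixed number of such constraints, or a single follower variable (Proposition 11). It fails with two follower variables and unrestricted linking constraints (Proposition 12).

Three lines of research are close to ours. The first is integer programming in fixed dimension. Köppe, Queyranne, and Ryan [14] solve bounded optimistic integer bilevel programs in polynomial time, and Sugishita and Carvalho [21] remove the boundedness assumption. The generating functions of Barvinok [1] and Barvinok and Woods [2] describe such feasible sets compactly, but they rely on cancellation, which paths cannot express. Goemans and Rothvoss [11, Lemma 7] cover the integer points of a polytope by polynomially many overlapping parallelepipeds, grouping points by their slacks as in [5]. We start from a cover of this kind and remove the overlaps. Our treatment of follower optimality adapts the parametric flatness method of Kannan [13] and Eisenbrand and Shmonin [8]. These works do not address the number of binary variables.

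The second line concerns lower bounds for diagrams. Exponential bounds over a given set of binary variables are classical for multiplication [4,24] and for threshold functions [12]. Our argument cuts a diagram into segments, as in Borodin and Cook [3], and uses linear hashing, as in [17,24]. The additional difficulty here is that the binary variables themselves may be redesigned for each instance.

The third line compares binarizations by the strength of their cutting planes; see Dash, Günlük, and Hildebrand [6]. We are not aware of an earlier comparison by diagram width.

**Organization** Section 2 fixes the notation. Section 3 represents the bilevel-feasible set by a graph with vector labels, and Section 4 converts this graph into a binary decision diagram. Section 5 proves the lower bounds. Section 6 treats the pessimistic setting, and Section 7 concludes.

## 2 Bilevel Programming and Binarization Definitions

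We first describe the bilevel model and then the binarizations that we compare. Logarithms are to base 2 unless indicated otherwise.

### 2.1 Integer Linear Bilevel Programs

We use the notation of [22] and assume integer data. The leader chooses $x\in\mathbb Z^{n_L}$, and the follower chooses $y$ from

$$\mathbb Y(x)=\{y\in\mathbb Z^{n_F}: Cx+Dy\le b\}.$$

We write $\mathbb Y(\cdot)$ for the set of pairs $(x,y)$ with $y\in\mathbb Y(x)$. The *high point relaxation* $H$ consists of the pairs in $\mathbb Y(\cdot)$ that satisfy the *linking constraints* $Ax+By\le a$. Let $\phi(x)=\min\{d^\top y:y\in\mathbb Y(x)\}$. The optimistic problem minimizes $c_L^\top x+c_F^\top y$ over the *bilevel-feasible set*

$$\mathcal F=\{(x,y)\in H: d^\top y\le\phi(x)\}.$$

Throughout, $n=n_L+n_F$ is fixed and $z=(x,y)$. We assume that the system $Cx+Dy\le b$ includes the bounds $0\le z_i\le 2^\lambda-1$, and we put $\Lambda=n\lambda$. The number of constraints is arbitrary. The encoding length of the instance is denoted by $L$, so $L\ge\Lambda$.

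### 2.2 Binarizations and Decision Diagrams

A *binarization of length $N$* is a map

$$z=w^0+\sum_{j=1}^N s_jw^j,\qquad s\in\{0,1\}^N, \tag{1}$$

with weights $w^0,\dots,w^N\in\mathbb Z^n$. Reordering the weights gives another binarization, so the variable order is part of this definition.

A *decision diagram* over (1) has $N+1$ layers of nodes. The first layer contains only the root $r$, and the last contains only the sink $t$. Each arc goes from some layer $j$ to layer $j+1$ and assigns a value to $s_j$. Parallel arcs are allowed. Every $r$-$t$ path yields a point through (1), and the diagram *represents* the set of these points. Its *width* $W$ is the largest number of nodes in a layer.

The diagram is *one-to-one* if no node has two outgoing arcs of the same value and distinct $r$-$t$ paths yield distinct points. Our constructions have both properties. Our lower bounds assume neither.

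The *standard expansion* is $z_i=\sum_{j=0}^{\lambda-1}2^js_{ij}$ and has length $\Lambda$. The *$R$-fold expansion* is

$$z_i=\sum_{\rho=1}^{R}\Big(-2^\lambda+\sum_{j=0}^{\lambda}2^js_{\rho ij}\Big),\qquad i=1,\dots,n, \tag{2}$$

with the binary variables ordered lexicographically by $(\rho,i,j)$. It writes $z$ as a sum of $R$ integer vectors from $[-2^\lambda,2^\lambda)^n$. Its length is $Rn(\lambda+1)\le2R\Lambda$.

*Example 1* Let $0\le x\le9$, and let the follower maximize $y\ge0$ subject to $5y\le3x$. Then $\mathcal F$ consists of the ten points $(x,\lfloor3x/5\rfloor)$. We use this instance to illustrate the constructions below. □

## 3 Exact Representation of the Bilevel-Feasible Set

We first represent $\mathcal F$ by a graph whose arcs carry integer vectors. We do this for the integer points of a polytope and then add follower optimality.

### 3.1 Vector Diagram Definitions

A *vector diagram* is a directed acyclic multigraph with a root $r$, a sink $t\ne r$, and a label $z_e\in\mathbb Z^k$ on each arc $e$. Every node must lie on an $r$-$t$ path. The diagram *lists* a set $Z$ if summing the labels is a bijection from the $r$-$t$ paths to $Z$. Empty sets are discarded whenever they arise.

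*Example 2* We continue Example 1. Take nodes $r,u_1,u_2,t$. Join $r$ to $u_1$ by arcs labeled $(0,0)$ and $(5,3)$, join $u_1$ to $u_2$ by $(0,0)$ and $(2,1)$, and join $u_2$ to $t$ by $(0,0)$ and $(1,0)$. Add an arc from $u_1$ to $t$ labeled $(4,2)$. The resulting diagram lists $\mathcal F$. □

We use three elementary operations.

- To list a disjoint union, identify the roots and identify the sinks.
- To apply an integer affine map that is injective on $Z$, apply its linear part to all labels and append one arc for its constant term.
- To list $\{0,\dots,h-1\}$ with $O(\log(h+1))$ arcs, take nodes $u_{\lfloor\log h\rfloor},\dots,u_0=t$ and join $u_i$ to $u_{i-1}$ by arcs labeled $0$ and $2^{i-1}$. For every term $2^i$ in the binary expansion of $h$, join a new root to $u_i$ by an arc labeled with the sum of the larger terms.

Given rational affine functions on $\mathbb R^k$, a *cell* is a maximal set of points on which each function has constant sign in $\{-,0,+\}$. For fixed $k$, there are polynomially many cells, and they can be enumerated in polynomial time [7]. On integer points, a strict inequality can be made weak by clearing denominators and shifting by one. Hence the integer points of a bounded cell are those of a rational polytope.

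We also need the following standard consequence of lattice basis reduction.

**Proposition 1** *Fix $k$ and let $\gamma=k2^{k(k-1)/4}$. Let $G$ be a rational matrix with $k$ columns and rank $k$, and let $\|v\|=\max_i|G_iv|/\sigma_i$ for positive rationals $\sigma_i$. In polynomial time, one can compute a basis $b_1,\dots,b_k$ of $\mathbb Z^k$ whose coordinate functions $f_1,\dots,f_k$ satisfy*

$$|f_j(v)|\,\|b_j\|\le\gamma\|v\|\qquad\text{for all }v\in\mathbb R^k\text{ and all }j. \tag{3}$$

*Proof* Form a matrix $M$ from $k$ of the rows $G_i/\sigma_i$ so as to maximize $|\det M|$. By Cramer's rule, every other scaled row is a combination of these with coefficients in $[-1,1]$. Thus $\|Mv\|_\infty\le\|v\|\le\|Mv\|_1$, and $\|v\|$ is within a factor $\sqrt k$ of $\|Mv\|_2$.

The algorithm of [15] finds a basis with $\prod_j\|Mb_j\|_2\le2^{k(k-1)/4}|\det M|$. Cramer's rule and Hadamard's inequality give $|f_j(v)|\,\|Mb_j\|_2\le2^{k(k-1)/4}\|Mv\|_2$, which implies (3). □

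The next operation places an interval of varying length above each point of a listed set.

**Proposition 2** *Suppose that a given vector diagram lists $Z\subseteq\mathbb Z^k$. Let $h$ be an integer affine function that is nonnegative on $Z$. In polynomial time, one can construct a vector diagram that lists*

$$\{(z,j)\in Z\times\mathbb Z: 0\le j<h(z)\}.$$

*Proof* Give arc $e$ the length $h(z_e)-h(0)$, and add $h(0)$ if $e$ leaves the root. The path for $z$ then has length $h(z)$. Put $\pi(r)=0$, and let $\pi(u)$ be the shortest distance from $u$ to $t$ for $u\ne r$. Add $\pi(u')-\pi(u)$ to the length of each arc $e=(u,u')$, and call the result $h_e$. The lengths of $r$-$t$ paths do not change. Every $h_e$ is a nonnegative integer; for arcs leaving $r$, this uses $h\ge0$ on $Z$.

Take two copies of the diagram. Label arc $e$ by $(z_e,h_e)$ in the first copy and by $(z_e,0)$ in the second. For each $e=(u,u')$ with $h_e>0$, connect the first copy of $u$ to the second copy of $u'$ by a diagram that lists $\{(z_e,j):0\le j<h_e\}$. Use the first root and the second sink, and delete all nodes that lie on no path between them.

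A path in the new diagram consists of an original path $(e_1,\dots,e_p)$ with sum $z$, an index $i$ at which it changes copies, and an integer $0\le j<h_{e_i}$. Its sum is

$$(z,\ h_{e_1}+\dots+h_{e_{i-1}}+j).$$

As $i$ and $j$ vary, the last coordinate takes each value in $\{0,\dots,h(z)-1\}$ exactly once. □

### 3.2 Vector Diagram for a Polytope

We cover the integer points by boxes whose shapes follow the local slacks. Each box has a lattice direction in which the inequalities of all overlapping boxes have small coefficients. This allows us to remove the overlaps by induction on the dimension.

**Proposition 3** *For fixed $k$, a vector diagram that lists the integer points of a rational polytope $P\subseteq\mathbb R^k$ can be constructed in polynomial time.*

*Proof* For $k=1$, the set is an interval. Let $k\ge2$ and $P=\{z:Gz\le g\}\neq\varnothing$, with integer data. Since $P$ is bounded, $G$ has rank $k$.

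*Covering by boxes.* Define $s_i(z)=g_i-G_iz+1$. An integer point lies in $P$ exactly when all $s_i(z)$ are positive. The *scale* of $z\in P$ is the vector $\sigma$ of powers of two with $\sigma_i\le s_i(z)<2\sigma_i$. It is determined by the signs of polynomially many functions $s_i-2^p$. We can therefore enumerate all scales that occur.

For each of them, let

$$P_\sigma=\{z:\sigma_i\le s_i(z)\le2\sigma_i\ \ \forall i\},\qquad \|v\|_\sigma=\max_i|G_iv|/\sigma_i.$$

The set $P_\sigma$ has diameter at most 1 in this norm. Apply Proposition 1, and number the basis so that $b_k$ is its shortest vector. Put $M_j=\lceil1/(2k\|b_j\|_\sigma)\rceil$. The boxes

$$\{z\in\mathbb R^k: p_jM_j\le f_j(z)\le p_jM_j+M_j-1\ \ \forall j\},\qquad p\in\mathbb Z^k,$$

cover $\mathbb Z^k$. Each has diameter at most $\sum_j(M_j-1)\|b_j\|_\sigma<1/2$.

Keep the boxes that meet $P_\sigma$. By (3), $f_j$ varies by at most $\gamma/\|b_j\|_\sigma\le2k\gamma M_j$ on $P_\sigma$. Thus a bounded number of boxes is kept for each scale, and linear programming identifies them. Every point $z$ of a kept box satisfies

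$$\sigma_i/2<s_i(z)<5\sigma_i/2\qquad\forall i. \tag{4}$$

Consequently, the integer points in the kept boxes of all scales are exactly those of $P$.

*A common direction.* Order the kept boxes, and assign each integer point to the first box that contains it. Fix a box $T$ with scale $\sigma$ and basis $b_1,\dots,b_k$. It suffices to list the set $Z_T$ of points assigned to $T$.

Let $T'$ be a kept box that meets $T$, with scale $\sigma'$, basis $b'_j$, and coordinate functions $f'_j$. By (4), the powers of two $\sigma_i$ and $\sigma'_i$ differ by a factor of at most 4. The same then holds for the two norms.

Every nonzero integer vector $v$ has $|f_j(v)|\ge1$ for some $j$. Hence (3) gives $\|v\|_\sigma\ge\|b_k\|_\sigma/\gamma$. It follows that

$$|f'_j(b_k)|\le\gamma\frac{\|b_k\|_{\sigma'}}{\|b'_j\|_{\sigma'}}\le16\gamma\frac{\|b_k\|_\sigma}{\|b'_j\|_\sigma}\le16\gamma^2. \tag{5}$$

Now use the coordinates $u_j=f_j(z)$. The set $Z_T$ is defined by a Boolean combination of the inequalities of $T$ and of the earlier boxes that meet $T$. These inequalities have integer coefficients. By (5), the coefficient of $u_k$ in each has absolute value at most $16\gamma^2$.

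*Reducing the dimension.* Let $\Gamma=\lceil16\gamma^2\rceil!$, which is a constant. Treat each residue class of $(u_1,\dots,u_{k-1})$ modulo $\Gamma$ separately, and write these coordinates as $\bar u+\Gamma v$ with $\bar u$ fixed and $v\in\mathbb Z^{k-1}$.

In every inequality, a nonzero coefficient of $u_k$ now divides all coefficients of $v$. Divide by it and round the constant term. On integer points, each inequality becomes an inequality in $v$ alone, or takes one of the forms

$$u_k<\theta_i(v),\qquad u_k\ge\theta_i(v),$$

where $\theta_i$ is an integer affine function.

Form the cells in $\mathbb R^{k-1}$ of all differences $\theta_i-\theta_j$ and of the functions defining the inequalities in $v$ alone. The order of the $\theta_i$ is constant on a cell. If $\theta_i<\theta_j$ are consecutive in this order, every inequality has a constant truth value on

$$\{(v,u_k)\in\mathbb Z^k: v\text{ lies in the cell},\ \theta_i(v)\le u_k<\theta_j(v)\}. \tag{6}$$

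The part of $Z_T$ in the residue class is therefore a disjoint union of polynomially many sets (6). The inequalities of $T$ exclude unbounded cells and unbounded ranges of $u_k$.

By induction, we can list the integer points of each cell that is used. Proposition 2 with $h=\theta_j-\theta_i$, followed by an injective integer affine map, lists the set (6) in the original coordinates. We finish by taking disjoint unions. Each call makes polynomially many recursive calls of polynomial encoding length, and the recursion depth is less than $k$. □

### 3.3 Enforcing Follower Optimality

Follower optimality says that a certain integer system has no solution. A *test with $l$ hidden variables* is a predicate on $\mathbb Z^k$ of the form

$$\psi(z):\qquad\exists\,\eta\in\mathbb Z^l:\ G\eta\le g-G'z,$$

where the data are integer and $G\eta\le0$ has no nonzero real solution. A *chart* of $Z\subseteq\mathbb Z^k$ is a rational polytope in $\mathbb R^{k'}$, $k'\ge k$, whose integer points project bijectively onto $Z$.

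The next proposition follows the method of [8,13]. We prove it because we need the added coordinates to be uniquely determined.

**Proposition 4** *Fix $k$, $l$, and $p$. Consider a rational polytope $\Omega\subseteq\mathbb R^k$ and $p$ tests with at most $l$ hidden variables each. In polynomial time, one can partition $\Omega\cap\mathbb Z^k$ into sets on which all tests are constant, and compute for each set the values of the tests and a chart of bounded dimension.*

*Proof* We use induction on $l$, for all $k$ and $p$ simultaneously. It suffices to treat one test. Further tests can be processed in turn, with each chart obtained so far in the role of $\Omega$. If $l=0$, we take the cells of the functions $g_i-G'_iz$.

Let $l\ge1$ and $Q_z=\{\eta\in\mathbb R^l:G\eta\le g-G'z\}$. Each set $I$ of $l$ linearly independent rows of $G$ defines a basic solution $\eta_I(z)$. Its slack $s_{iI}(z)$ in row $i$ is affine in $z$. Partition $\Omega$ by the signs of all functions $s_{iI}$ and $s_{iI}-2^j$, where $2^j$ runs from 1 to an upper bound on these slacks over $\Omega$.

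Fix one part. The collection of feasible bases is constant on it. If this collection is empty, then $Q_z=\varnothing$ and the test is false.

Otherwise, let $\bar s_i(z)$ be the largest slack of row $i$ over $Q_z$. Let $\sigma_i$ be the least number in $\{1,2,4,\dots\}$ that is at least $\bar s_i(z)$. Since the largest slack is attained at a basic solution, $\sigma_i$ is constant on the part. In the norm $\|v\|=\max_i|G_iv|/\sigma_i$, the set $Q_z$ has diameter at most 1. Apply Proposition 1 to this norm and distinguish two cases.

First suppose that $\|b_j\|\le1/(l(l+1))$ for all $j$. By a classical result of Minkowski, a compact convex set $Q$ of dimension at most $l$ with centroid $c$ satisfies $c-Q\subseteq l(Q-c)$; see [19]. Hence the centroid of $Q_z$ has slack at least $\bar s_i(z)/(l+1)$ in row $i$. Rounding its coordinates in the basis gives an integer point within distance $1/(2(l+1))$. The slack of this point in row $i$ is at least

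$$\frac{\bar s_i(z)-\sigma_i/2}{l+1}.$$

This number is positive if $\sigma_i>1$, and exceeds $-1$ if $\sigma_i=1$. For integer $z$ the slack is an integer, so it is nonnegative. The test is therefore true on the whole part.

Now suppose that $\|b_j\|>1/(l(l+1))$ for some $j$. By (3), $f_j$ varies by at most $\omega=\lceil\gamma l(l+1)\rceil$ on $Q_z$. Choose a feasible basis $I$, and add an integer coordinate $\xi$ with

$$\xi\le f_j(\eta_I(z))<\xi+1.$$

This determines $\xi$ uniquely, so we obtain a chart of the part. Every integer $\eta\in Q_z$ has $f_j(\eta)=\xi+\tau$ for some $\tau\in\{-\omega,\dots,\omega\}$. Substituting

$$\eta=(\xi+\tau)b_j+\sum_{i\ne j}\eta'_ib_i$$

expresses $\psi$ as a disjunction of $2\omega+1$ tests on $(z,\xi)$, each with $l-1$ hidden variables. The induction hypothesis applies to these tests. □

**Proposition 5** *For fixed $n$, a vector diagram that lists $\mathcal F$ can be constructed in polynomial time.*

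*Proof* The set $\mathcal F$ consists of the points of $H$ at which the test

$$\exists\,y'\in\mathbb Y(x):\ d^\top y'\le d^\top y-1 \tag{7}$$

is false. Apply Proposition 4 and keep the charts on which (7) is false. List their integer points by Proposition 3, project onto $(x,y)$, and take the disjoint union. □

## 4 Contraction to a Repeated Binary Expansion

We now contract the paths of a vector diagram into $R$ steps. Each step becomes one summand of (2).

### 4.1 Path Contraction

We group the nodes by the logarithm of their number of completions. A similar device is used to balance straight-line programs [9].

**Proposition 6** *Let a vector diagram with $S$ arcs list a nonempty set $Z\subseteq[0,2^\lambda)^n$, and let $R\ge1$. Then $Z$ has a one-to-one decision diagram over the $R$-fold expansion of width at most $4S^2|Z|^{1/R}$. It can be computed in time polynomial in the encoding length of the vector diagram, $\lambda$, $R$, and $|Z|^{1/R}$.*

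*Proof* Let $K=\lfloor|Z|^{1/R}\rfloor+1$, and let $c(u)$ be the number of $u$-$t$ paths. Define the *level* of $u\ne t$ as $\lfloor\log_Kc(u)\rfloor\in\{0,\dots,R-1\}$, and give $t$ level $-1$. Levels do not increase along arcs. A *stage* from $u\ne t$ is a path that starts at $u$ and stops at its first node of lower level. Every $r$-$t$ path splits uniquely into at most $R$ stages.

If $u'$ has the same level as $u$, there are at most $c(u)/c(u')<K$ paths from $u$ to $u'$. A stage is such a path followed by one arc. Thus at most $KS$ stages start at $u$.

For each $u\ne r$, fix a $u$-$t$ path and let $\pi(u)$ be its sum, so that $\pi(t)=0$. Put $\pi(r)=0$. The *increment* of a stage from $u$ to $u'$ is the sum of its labels plus $\pi(u')-\pi(u)$. The increments along an $r$-$t$ path add up to the point listed by that path.

An increment from $r$ is a point of $Z$. An increment from any other node $u$ is a difference of two points of $Z$, as one sees by prefixing a fixed $r$-$u$ path. Hence all increments lie in $(-2^\lambda,2^\lambda)^n$. Distinct stages from the same node have distinct increments. Otherwise, a common prefix and the fixed completions would extend them to distinct $r$-$t$ paths with equal sums.

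Add a dummy stage from $t$ to $t$ with increment zero, so that every path has exactly $R$ stages. Block $\rho$ of the decision diagram starts with the nodes reached after $\rho-1$ stages. From each of these nodes, grow a binary prefix tree on the encodings of its increments in (2). Identify each leaf with the end node of the corresponding stage.

The result is one-to-one and represents $Z$. Each layer has at most $(S+1)KS\le4S^2|Z|^{1/R}$ nodes. □

*Example 3* We continue Example 2 with $R=2$, so $K=4$. Nodes $r$ and $u_1$ have level 1, and $u_2$ has level 0. Take $\pi(u_2)=(0,0)$. If the first summand is $(0,0)$, $(2,1)$, $(5,3)$, or $(7,4)$, the second is $(0,0)$ or $(1,0)$. If the first is $(4,2)$ or $(9,5)$, the second is zero. □

### 4.2 Single-Level Reformulation

**Proposition 7** *For each fixed $n$ there is a constant $\kappa$ such that the following holds whenever $\mathcal F\ne\varnothing$. For every $R\ge1$, the set $\mathcal F$ has a one-to-one decision diagram over the $R$-fold expansion of width at most $L^\kappa|\mathcal F|^{1/R}$. In particular:*

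*(a) For $L^{2\kappa}\le W\le2^\Lambda$, width at most $W$ is attained with $N\le6\Lambda^2/\log W$.*

*(b) A diagram of polynomial width with $N=O(\Lambda^2/\log\Lambda)$ can be computed in polynomial time.*

*Proof* The first claim follows from Propositions 5 and 6. Note that $|\mathcal F|\le2^\Lambda$. For (a), take $R=\lceil2\Lambda/\log W\rceil\le3\Lambda/\log W$. Both $L^\kappa$ and $|\mathcal F|^{1/R}$ are at most $\sqrt W$, and $N\le2R\Lambda$. For (b), take $R=\lceil\Lambda/\log\Lambda\rceil$, so that $|\mathcal F|^{1/R}\le\Lambda$. □

Part (b) gives a single-level reformulation of polynomial size. Send one unit of flow from $r$ to $t$, let $s_j$ be the flow on the 1-arcs of layer $j$, and define $(x,y)$ by (1). Integral flows correspond bijectively to bilevel-feasible solutions. Fractional flows project onto $\operatorname{conv}\mathcal F$, by path decomposition. Since the diagram already enforces follower optimality, the dual variables and big-$M$ constraints of [22] are not needed.

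## 5 Lower Bounds from Path Exchanges

Our lower bounds apply to every diagram that represents a set $Z$ with

$$\mathcal F\subseteq Z\subseteq\mathbb Y(\cdot). \tag{8}$$

This includes diagrams for $\mathcal F$, the exact diagram of [22] for $\mathbb Y(\cdot)$, and every restriction of the latter that keeps all optimal responses.

### 5.1 An Exchange Argument

For a vector $z\in\mathbb Z^n$, let $\bar z$ denote its first $n-1$ coordinates. Fix a prime $q$ and an integer $1\le\Delta\le q$. Split the binary variables into consecutive *segments*. A *signed sum* of a segment is a vector $\sum_j\varepsilon_j\bar w^j$, where $j$ ranges over the segment and $\varepsilon_j\in\{-1,0,1\}$.

A vector $\alpha\in\mathbb Z^{n-1}$ *separates* the segment if, for every signed sum $\delta\not\equiv0\pmod q$, the number $\alpha^\top\delta$ is not congruent modulo $q$ to any integer in $(-\Delta,\Delta)$.

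**Proposition 8** *Let $\tau(z)=\alpha^\top\bar z+\beta-qz_n$ with $\beta\in\mathbb Z$. Suppose that a decision diagram of width $W$ represents only points with $\tau(z)\ge0$. Let $T$ be a set of represented points with $\tau(z)<\Delta$ whose vectors $\bar z$ are distinct modulo $q$. If the variables split into $K$ segments that are all separated by $\alpha$, then $W^{K-1}\ge|T|$.*

*Proof* Choose a path for each point of $T$. Suppose that the paths of $z$ and $z'$ visit the same nodes at all $K-1$ boundaries between segments. Fix a segment, and let $\delta$ be its contribution to $z'$ minus its contribution to $z$.

Exchanging the two subpaths shows that $z+\delta$ and $z'-\delta$ are represented. Therefore

$$-\Delta<-\tau(z)\le\alpha^\top\bar\delta-q\delta_n\le\tau(z')<\Delta.$$

Separation implies $\bar\delta\equiv0\pmod q$. Summing over the segments gives $\bar z\equiv\bar z'\pmod q$, and hence $z=z'$. Thus the boundary nodes determine the point of $T$. □

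To find a large set $T$, we average over $\beta$. For any finite $X\subseteq\mathbb Z^{n-1}$ and any $\alpha$, some $\beta\in\{0,\dots,q-1\}$ satisfies

$$\big|\{\bar z\in X:(\alpha^\top\bar z+\beta)\bmod q<\Delta\}\big|\ge|X|\Delta/q. \tag{9}$$

### 5.2 The Standard Expansion

**Proposition 9** *Let $\lambda$ be a multiple of 8. There are integers $0\le\alpha,\beta<q<2^{\lambda+1}$ with the following property. Consider the instance with $0\le x,y<2^\lambda$ and no linking constraints, in which the follower maximizes $y$ subject to $qy\le\alpha x+\beta$. Over the standard expansion, in any order, every decision diagram satisfying (8) has width at least $2^{(\lambda-8)/28}$.*

*Proof* Choose a prime $q$ with $2^\lambda<q<2^{\lambda+1}$, and let $\Delta=2^{\lambda/4-1}$. Any order splits into eight segments containing $\lambda/8$ digits of $x$ each. Over all orders, the number of possible signed sums is at most

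$$\binom{\lambda}{\lambda/8}3^{\lambda/8}\le2^{0.544\lambda}\,2^{0.199\lambda}<2^{3\lambda/4}.$$

Each signed sum that is nonzero modulo $q$ rules out $2\Delta-1$ values of $\alpha$. Fewer than $q$ values are ruled out in total, so one $\alpha$ separates the segments of every order.

Choose $\beta$ by (9) for $X=\{0,\dots,2^\lambda-1\}$. The optimal response to $x$ is $\lfloor(\alpha x+\beta)/q\rfloor\le x$, and its slack is $(\alpha x+\beta)\bmod q$. At least $\Delta/2$ points of $\mathcal F$ thus have slack below $\Delta$. Proposition 8 gives $W^7\ge2^{\lambda/4-2}$. □

### 5.3 Arbitrary Binarizations

A binarization can be tailored to one slope. We therefore combine many slopes in one instance. Separation depends only on the weights modulo $q$, which permits a union bound over all binarizations, however large their weights are.

**Proposition 10** *Fix $n_L,n_F\ge1$. For every sufficiently large $\lambda$, there is an instance without linking constraints, of size polynomial in $\lambda$, with the following property. Over any binarization of length $N$, every decision diagram of width $W$ that satisfies (8) has*

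$$N\log(2W)\ge\Lambda^2/200.$$

*Proof* Set

$$M=2^{\lceil\lambda/2\rceil},\quad E=(n-1)\lceil\lambda/2\rceil,\quad h=\lfloor E/4\rfloor,\quad\Delta=\lceil2^{E/2}\rceil,\quad m=\Lambda^4.$$

For large $\lambda$, we have $\Lambda/4\le E\le\Lambda-1$. Choose a prime $q$ with $2^E<q<2^{E+1}$.

*The slopes.* Consider a sequence of $\Lambda^2$ vectors in $\mathbb F_q^{n-1}$. Split it into segments of length $h$, the last of which may be shorter. Let $\alpha$ be uniform in $\{0,\dots,q-1\}^{n-1}$. For $\delta\not\equiv0$, the residue of $\alpha^\top\delta$ is uniform. The probability that $\alpha$ fails to separate some segment is therefore at most

$$\Lambda^2\,3^h\,\frac{2\Delta}{q}\le4\Lambda^2(3/4)^{E/4}\le\frac12.$$

There are $q^{(n-1)\Lambda^2}<2^m$ sequences. By a union bound for $m$ independent samples, there are vectors $\alpha^0,\dots,\alpha^{m-1}$ such that, for every sequence, one of them separates all its segments.

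*The instance.* Let $X$ be the set of integer vectors $\bar z$ with $0\le z_1<4mM$ and $0\le z_j<M$ for $2\le j\le n-1$. For $0\le i<m$, let

$$X_i=\{\bar z\in X:4iM\le z_1<4iM+M\}.$$

This set has $2^E$ points, which are distinct modulo $q$. Choose $\beta_i$ by (9) for $X_i$ and $\alpha^i$, and define

$$\ell_i(z_1)=2mn\,(8m^2M+4i^2M-2iz_1),\qquad g_i(\bar z)=\ell_i(z_1)+\frac{(\alpha^i)^\top\bar z+\beta_i}{q}.$$

The follower's constraints are

$$\bar z\in X,\qquad z_n\ge0,\qquad qz_n\le qg_i(\bar z)\quad(0\le i<m). \tag{10}$$

They have integer data and polynomial encoding length. On $X$, the fraction in $g_i$ lies in $[0,4mnM]$, and $0\le g_i\le28m^3nM<2^\lambda$ for large $\lambda$. Thus (10) implies the variable bounds of Section 2.1. If $n_F=1$, the follower maximizes $z_n$. If $n_F>1$, we take $d=0$.

For $\bar z\in X_i$ and $j\ne i$, we have

$$\ell_j(z_1)-\ell_i(z_1)=2mn\big(4M(j-i)^2-2(j-i)(z_1-4iM)\big)\ge4mnM.$$

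Hence $g_j\ge g_i$ on $X_i$. It follows that

$$T_i=\big\{(\bar z,\lfloor g_i(\bar z)\rfloor):\bar z\in X_i,\ ((\alpha^i)^\top\bar z+\beta_i)\bmod q<\Delta\big\}$$

is contained in $\mathcal F$. Its points have slack below $\Delta$ in constraint $i$ of (10), and $|T_i|\ge\Delta/2$ by (9).

*The bound.* If $N>\Lambda^2$, there is nothing to prove. Otherwise, reduce $\bar w^1,\dots,\bar w^N$ modulo $q$ and pad the sequence with zeros. Some $\alpha^i$ separates all its segments, and hence all $K=\lceil N/h\rceil$ segments of the binarization.

The coefficient vector of $qg_i$ is congruent to $\alpha^i$ modulo $q$. Proposition 8, applied to constraint $i$ and $T_i$, gives $W^{K-1}\ge2^{E/2-1}$. Since $N\ge h(K-1)$, we obtain

$$N\log W\ge(E/4-1)(E/2-1).$$

As $E\ge\Lambda/4$, the right-hand side is at least $\Lambda^2/200$ for large $\lambda$. □

Propositions 7 and 10 together give the trade-off stated in the introduction. For $L^{2\kappa}\le W\le2^\Lambda$, tailoring the binarization to the instance saves at most an absolute constant factor over (2) in the worst case.

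## 6 Extension to the Pessimistic Setting

Let $\mathcal F^{\mathsf P}$ consist of the pairs $(x,y)\in\mathcal F$ such that every optimal response $y'$ to $x$ satisfies

$$c_F^\top y'\le c_F^\top y\qquad\text{and}\qquad Ax+By'\le a.$$

This is the feasible set of the pessimistic model (19) in [22]. The diagram-based reformulation given there omits the second condition.

**Proposition 11** *Fix $n$. Suppose that $B$ has a fixed number of nonzero rows, or that $n_F=1$. Then Proposition 7 holds with $\mathcal F^{\mathsf P}$ in place of $\mathcal F$. In the first case, $\kappa$ also depends on the number of nonzero rows.*

*Proof* By Proposition 6, it suffices to list $\mathcal F^{\mathsf P}$ in polynomial time. A point of $H$ belongs to $\mathcal F^{\mathsf P}$ exactly when (7) and all of the following tests are false:

$$\exists\,y'\in\mathbb Y(x):\ d^\top y'\le d^\top y,\quad c_F^\top y'\ge c_F^\top y+1, \tag{11}$$

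$$\exists\,y'\in\mathbb Y(x):\ d^\top y'\le d^\top y,\quad A_ix+B_iy'\ge a_i+1\qquad(B_i\ne0). \tag{12}$$

In the first case, the number of tests is fixed, and the proof of Proposition 5 applies.

If $n_F=1$, all optimal responses satisfy the linking constraints exactly when the smallest and the largest do. Introduce coordinates $y^-$ and $y^+$ with $(x,y^\pm)\in H$ and $dy^\pm=dy$. Replace (12) by two tests, which ask for $y'\in\mathbb Y(x)$ with $dy'\le dy$ and with $y'\le y^--1$ or $y'\ge y^++1$, respectively. When all four tests are false, $y^-$ and $y^+$ are the extreme optimal responses. The resulting set projects bijectively onto $\mathcal F^{\mathsf P}$, and Propositions 3 and 4 list it. □

The instances of Proposition 10 have no linking constraints, so $\mathcal F^{\mathsf P}=\mathcal F$ when $c_F=0$. The trade-off is therefore tight in both cases.

We next show that the two restrictions cannot both be dropped. The instance adapts the construction of Nguyen and Pak [18, Section 6] for a difference of two polytopes. The encoding by congruences follows Stockmeyer and Meyer [20], and the last step is a standard argument for monotone circuits [10].

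**Proposition 12** *For every $\nu\ge1$, there is an instance with $n_L=1$ and $n_F=2$, of size polynomial in $\nu$, for which every decision diagram representing $\mathcal F^{\mathsf P}$, over any binarization, has at least $2^\nu$ arcs. In these dimensions, deciding whether $\mathcal F^{\mathsf P}\ne\varnothing$ is NP-hard.*

*Proof* *Excluding residue classes.* Take integers $U\ge1$ and $0\le r_j<q_j$ for $j=1,\dots,m$. Let $\ell_j(y_1)=U(m^2+1+j^2-2jy_1)$, and set $d=c_F=0$. The follower's constraints are $0\le x\le U-1$, $1\le y_1\le m$, $y_2\ge0$, and

$$q_j(y_2-\ell_j(y_1))\le x-r_j,\qquad j=1,\dots,m. \tag{13}$$

The linking constraints are the inequalities (13) with their right-hand sides decreased by one.

Let $y_1=i$. Row $i$ of (13) implies $y_2\le\ell_i(i)+U-1$. For $j\ne i$, we have $\ell_j(i)-\ell_i(i)=U(j-i)^2\ge U$. The left-hand side of row $j$ is then at most $-q_j\le x-r_j-1$. Thus row $i$ implies every other row, in both its follower and its linking version.

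The feasible responses with $y_1=i$ are therefore given by $0\le y_2\le\ell_i(i)+\lfloor(x-r_i)/q_i\rfloor$, and this range is nonempty. One of them violates a linking constraint exactly when $q_i$ divides $x-r_i$. Since every response is optimal, the projection of $\mathcal F^{\mathsf P}$ onto $x$ is

$$X=\{0\le x<U: x\not\equiv r_j\ (\mathrm{mod}\ q_j)\ \ \forall j\}.$$

*Hardness.* Given a 3-SAT formula, assign the first odd primes to its variables, and let $U$ be their product. Exclude all residues other than 0 and 1 modulo each prime. For each clause, exclude the falsifying residue modulo the product of its primes. Then $X\ne\varnothing$ exactly when the formula is satisfiable.

*Diagram size.* Index the first $\nu(\nu+1)/2$ odd primes as $p_{ij}$, $1\le i\le j\le\nu$, and let $U$ be their product. Again allow only the residues 0 and 1. For $i<j$, exclude four residues modulo $p_{ii}p_{jj}p_{ij}$, so that the residue modulo $p_{ij}$ must be the product of the other two. This instance has size polynomial in $\nu$. By the Chinese remainder theorem, $X$ has one point $x(s)$ for each $s\in\{0,1\}^\nu$, with $x(s)\equiv s_is_j\pmod{p_{ij}}$.

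Suppose that $x(s)+x(s')=x(v)+x(v')$. As all primes exceed 2, we get $ss^\top+s's'^\top=vv^\top+v'v'^\top$ over the integers. The diagonal gives $s+s'=v+v'$. Together these identities imply

$$(s-s')(s-s')^\top=(v-v')(v-v')^\top.$$

Hence $s-s'=\pm(v-v')$ and $\{s,s'\}=\{v,v'\}$. A sum of two elements of $X$ thus determines its summands.

Consider a diagram for $\mathcal F^{\mathsf P}$ and a node $u$ on an $r$-$t$ path. Suppose that the $r$-$u$ paths make two different contributions $\xi,\xi'$ to $x$, with the offset $w^0$ included, and that the $u$-$t$ paths make two different contributions $\zeta,\zeta'$. Then

$$(\xi+\zeta)+(\xi'+\zeta')=(\xi+\zeta')+(\xi'+\zeta)$$

contradicts the property just proved. So at every such node, either the prefix or the suffix contribution is unique.

On any $r$-$t$ path, take the last node other than $t$ with a unique prefix contribution. The next node has a unique suffix contribution. The arc between them therefore determines $x$. Distinct elements of $X$ need distinct arcs, and $|X|=2^\nu$. □

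## 7 Conclusions

We studied how the choice of binarization affects decision diagrams for bounded integer linear bilevel programs with a fixed number of variables. In the optimistic setting, and for widths between a polynomial and $2^\Lambda$, the worst-case trade-off is $N\log W=\Theta(\Lambda^2)$. Repeating the standard expansion attains it, and no affine binarization with integer weights does better by more than a constant factor. The same trade-off holds in the pessimistic setting if the follower has one variable or appears in a fixed number of linking constraints. Otherwise, diagrams of polynomial size need not exist.

The results are structural. The degree of our polynomial bounds grows quickly with the dimension, and we make no claim about computational performance. Our lower bound for arbitrary weights also uses polynomially many constraints. We leave open whether tailored binarizations can be asymptotically shorter when the number of constraints is fixed as well.
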